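# The price of delay tolerance in linear secondary control of hybrid AC/DC networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Secondary control of a hybrid AC/DC network should restore the AC frequencies, regulate an average DC voltage and share power optimally. We study how well linear time-invariant controllers can do this when they measure neither loads nor line flows and must tolerate unknown communication delays. Consider a linearized network whose subsystems are interconnected radially and whose generation shares satisfy a triangle condition. We prove that stability for all delays up to $\bar\tau$ forces the gain from loads to regulation errors to be at least of order $\sqrt\Omega$ at every small frequency $\Omega\ge2\pi/\bar\tau$. This holds even when the network is known exactly and the actual delays are zero. Hence no delay-independent controller of this class has finite integral squared error on such a network. We then construct a fully distributed controller, based on a fractional-order washout filter, that is stable for all constant delays on every connected network. It exchanges one variable and drives the frequency error, the sharing error and one cost-weighted network-wide voltage average to zero as $t^{-1/2}$, locally in the nonlinear model. For networks as above with one DC subsystem and this average, the exponent $1/2$ is optimal, and the least integral squared error compatible with a delay margin $\bar\tau$ is of order $\log\bar\tau$.

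## I. Introduction

*Motivation:* Watson and Lestas [1] showed that a hybrid AC/DC network can be brought to nominal frequency, nominal average DC voltages and optimal dispatch together. Their secondary controller needs the average voltage of each DC subsystem to be available instantly throughout that subsystem. In their Remark 4 they point to the problem of working with local voltage measurements alone. They also report that computing the average by consensus performs poorly once delays exceed about 10 ms. This raises two questions. Is there a fully distributed controller that is insensitive to delays? Is the observed difficulty a feature of one design, or of hybrid networks?

*Related work:* The scheme of [1] combines matching control [2] with distributed averaging [3]. Dual-port grid-forming control [4] develops the coupling of frequency and DC voltage at the primary level. For DC networks, [5] regulates a voltage average whose weights are tied to the sharing ratios. Consensus-based secondary control of hybrid microgrids is studied in [6], and [7] treats steady-state errors that delays cause in consensus among converters. For AC networks, [8] gives delay-dependent stability conditions, and [9] obtains delay-independent stability with a primal-dual scheme.

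Known limitations include bounds on the delay margin of unstable scalar plants [10], noise-induced limits on scalability [11], and a determinant obstruction to stabilizing two equilibria of a DC microgrid [12]. We are not aware of a bound that relates delay tolerance to regulation performance over all local linear controllers of a hybrid network.

We use three existing ideas: the replacement of delays by phases on the imaginary axis [13], the passivity of consensus with delayed neighbour values [14], and washout filtering as a means of restoration [15].

*Contribution:* Our results are the following.

1. For linearized radial networks that satisfy a triangle condition, we bound from below the product of the frequency error and the total error of every local linear controller with a given delay margin. When the condition holds for two DC subsystems, the low-frequency error gain cannot even be made small.
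2. We give a controller that uses only local measurements and the communicated variable of [1], and is stable for all gains and all constant delays. It achieves exact frequency restoration and optimal dispatch, and regulates one network-wide voltage average. Its filter is infinite-dimensional, and its voltage weights differ from those of [1].
3. For one DC subsystem, these weights and the assumptions of item 1, the results match. They determine the achievable low-frequency exponents and the order $\log\bar\tau$ of the optimal quadratic cost.

*Paper structure:* Section II states the problem, Section III the results, and Section IV two examples. Section V concludes. Proofs are in the appendix.

## II. Problem formulation

### A. Network model

We use the model of [1]. A connected network consists of connected AC and DC subsystems, at least one of each kind, joined by lossless interlinking converters. Each converter has one AC and one DC terminal bus, and no bus is a terminal of two converters. The dynamics are

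$$
\begin{aligned}
\dot\eta&=A^T\omega,\\
M\dot\omega+D\omega&=(p^G-p^L+Ep^X)_{ac}-A\Gamma\sin\eta,\\
C\dot V&=(p^G-p^L+Ep^X)_{dc}-L_GV.
\end{aligned}\tag{1}
$$

Here $\omega$ and $V$ are the deviations of the AC frequencies and DC voltages, and $\eta$ contains the AC line angles. The vectors $p^G,p^L,p^X$ contain generation, loads and converter transfers. The matrix $A$ is the AC incidence matrix, $\Gamma$ is the positive diagonal matrix of susceptances, and $L_G$ is the conductance Laplacian. Each column of $E$ has $-1$ at an AC terminal and $+1$ at the corresponding DC terminal. The matrices $M,D,C$ are diagonal and positive, except that $M_j=D_j=0$ at AC terminals.

Every bus other than an AC terminal has a source with cost $(p_j^G)^2/(2q_j)$. We put $q_j=0$ and $p_j^G=0$ at AC terminals, and normalize $\mathbf 1^Tq=1$. A dispatch is optimal exactly when $p^G=q\mathbf 1^Tp^G$, so we call $q_j$ the *share* of source $j$.

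**Assumption 1.** The operating point is an equilibrium of (1) with $\omega=0$, optimal dispatch, nominal values of the regulated voltage averages, and $|\eta^*_{jl}|<\pi/2$ on every AC line.

Assumption 1 holds throughout. From now on all variables are deviations from the operating point, and $d=-p^L$. Let $\theta$ denote the bus angles and $z=(\theta,V)$. The linearized network is

$$
(Y(s)+\Lambda)z=p^G+Ep^X+d,\tag{2}
$$

where $Y=\operatorname{diag}(Ms^2+Ds,\,Cs)$, $\Lambda=\operatorname{diag}(L_B,L_G)$, $L_B=A\Gamma_*A^T$ and $\Gamma_*=\Gamma\operatorname{diag}(\cos\eta^*)$.

### B. Control objectives

For each DC subsystem $k$, let $\bar V_k=w_k^TV$, where $w_k\ge0$ is supported on that subsystem and $\mathbf 1^Tw_k=1$. The objective is to drive to zero the error

$$
e=\big(\omega,\ (\bar V_k)_k,\ p^G-q\mathbf 1^Tp^G\big).
$$

A *site* is either a converter with its two terminals, or a bus that is not a terminal. Each site has one source and is labelled by the bus of that source. Sites exchange messages over a connected undirected graph. Each direction of each link has its own constant, unknown delay. Write $\mathbb H=\{\operatorname{Re}s\ge0\}\setminus\{0\}$.

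**Definition 1.** A *local controller* imposes, at each site, linear homogeneous equations in the Laplace domain on the following variables:

- the angle, voltage, generation and converter transfer of that site;
- any finite number of internal variables;
- any finite number of sent and received messages.

There is one equation for each actuator, internal variable and sent message. The coefficients are analytic for $\operatorname{Re}s>0$, continuous on $\mathbb H$, and independent of the delays. The controller *tolerates* $\bar\tau$ if the closed-loop equations with (2) are nonsingular on $\mathbb H$ whenever all delays lie in $[0,\bar\tau]$. It is *delay-independent* if it tolerates every $\bar\tau$.

The class contains finite-dimensional controllers of any order, with grid-forming or grid-following converters. The designer may know all network parameters.

Let $H(s)$ and $H_\omega(s)$ be the closed-loop transfer matrices from $d$ to $e$ and to $\omega$. With $\mathcal E(t)$ the step response of $H$, define

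$$
J=\int_0^\infty\|\mathcal E(t)\|_F^2\,dt,\qquad I_1=\int_0^\infty\|\mathcal E(t)\|\,dt.
$$

## III. Main results

### A. A limitation of all local controllers

Select two subsystems, numbered 1 and 2, and delete their lines. We call the resulting components of the network *areas*. The share of an area is the sum of the shares of its sources.

**Assumption 2.**

(a) The interconnection is radial: removing any converter disconnects the network. The subsystems themselves may be meshed.

(b) Subsystems 1 and 2 each contain a line, subsystem 2 is DC, and the areas can be divided into three groups, each of total share less than $1/2$.

*Remark 1:* For generic shares, the triangle condition (b) only asks that no source carry half of the load. Suppose (a) holds, every subsystem contains a line, every $q_j<1/2$, and no set of sources has share exactly $1/2$. Then (b) holds with subsystem 1 AC.

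To see this, choose the pair of subsystems joined by a converter for which the largest area share is least. An area of share above $1/2$ would be attached through another converter. Passing to that converter would split this area and leave less than $1/2$ outside it, contradicting the choice. Now merge the two lightest groups of areas until three remain.

**Theorem 1 (Limit on regulation).** *Let Assumption 2 hold. There is $c>0$, depending only on the network and the weights $w_k$, with the following property. Take any local controller that tolerates $\bar\tau$, any delays in $[0,\bar\tau]$, and any $\Omega\in[2\pi/\bar\tau,\,c]$.*

*(i) If subsystem 1 is AC, then*

$$
\|H(i\Omega)\|\,\big(\Omega+\|H_\omega(i\Omega)\|\big)\ge c\,\Omega
\qquad\text{and}\qquad
\|H(i\Omega)\|\ge c\sqrt\Omega.\tag{3}
$$

*(ii) If subsystem 1 is DC, then $\|H(i\Omega)\|\ge c$.*

The proof uses the fact that, at frequency $\Omega$, delays can rotate the areas by arbitrary phases. The triangle condition lets the rotated contributions of the sources cancel. If regulation is too accurate, the closed-loop determinant winds around zero near this configuration and must vanish there.

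**Corollary 1.** *In case (i) of Theorem 1, every local controller that tolerates $\bar\tau$ satisfies*

$$
J\ge\frac{c^2}{\pi}\log\frac{c\bar\tau}{2\pi},\qquad
\bar\tau\le\frac{2\pi}{c}\big(1+I_1+I_1^2\big).\tag{4}
$$

*If the controller is delay-independent, then $J=\infty$, so its step errors cannot all be $O(t^{-\beta})$ with $\beta>1/2$. If, in addition, $H_\omega(i\Omega)=O(\Omega^\alpha)$ and $H(i\Omega)=O(\Omega^\beta)$ as $\Omega\to0$, with $\beta>0$, then $\alpha+\beta\le1$.*

On these networks, therefore, every local controller whose errors decay exponentially at zero delay has a finite delay margin. This includes any such linear implementation of the averages in [1]. Additional messages do not help.

### B. A delay-independent controller

Fix $m,a,T_j>0$ and $0<\alpha<1$. Define the virtual frequency of site $j$ by $y_j=\omega_j$ if its source is AC, and by

$$
y_j=\mu(s)V_j,\qquad \mu(s)=\frac{m\,s^\alpha}{s^\alpha+a},\tag{5}
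$$

if its source is DC. Each converter sets its AC frequency equal to the $y_j$ of its site. The sources use

$$
T_j\dot\xi_j=\sum_{l\sim j}\big(\xi_l(t-\tau_{jl})-\xi_j(t)\big)-q_jy_j,\qquad p_j^G=q_j\xi_j,\tag{6}
$$

where $l\sim j$ denotes communication neighbours.

In the time domain, $y_j(t)=m\big(V_j(t)-\int_0^\infty h(t')V_j(t-t')\,dt'\big)$. Here $h$ is the Mittag-Leffler probability density, with Laplace transform $a/(s^\alpha+a)$ [16]. In place of the spatial average of [1], each site thus compares its voltage with a heavy-tailed average of its own past. At high frequency, (5) is the matching law.

Define weights $w$ on the DC buses as follows. Start from $w_j=q_j$, and add the total share of each AC subsystem to the DC terminal of one of its converters. Then $\mathbf 1^Tw=1$.

**Theorem 2 (Convergence for all delays).** *On any network of Section II, radial or not, the controller (5), (6) is delay-independent. Fix any delays, and let the filters and the messages in transit be at their operating values at $t=0$.*

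*(i) The transfer functions from $d$ to $\omega$ and to the sharing error are $O(|s|^\alpha)$ as $s\to0$. The one from $d$ to $w^TV$ is $O(|s|^{1-\alpha})$.*

*(ii) In the linearized model, for every initial state and constant $d$, the state $(\eta,\omega,V,\xi)$ converges, and*

$$
\omega=O(t^{-\alpha}),\qquad p^G-q\mathbf 1^Tp^G=O(t^{-\alpha}),\qquad w^TV=O(t^{\alpha-1}).\tag{7}
$$

*(iii) The same holds for the nonlinear model (1) if the initial deviation and $d$ are sufficiently small. The admissible size may depend on the delays.*

With $\alpha=1/2$, all three errors are $O(t^{-1/2})$. Suppose there is one DC subsystem, $\bar V=w^TV$, and Assumption 2 holds. Then Corollary 1 shows that this exponent is optimal. Moreover, a pair of low-frequency exponents $0<\beta\le\alpha$ for $H$ and $H_\omega$ is achievable by a delay-independent local controller **if and only if** $\alpha+\beta\le1$. Sufficiency follows by using a filter of order $\max(\alpha,1/2)$.

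With several DC subsystems, Theorem 2 regulates one common average. Theorem 1(ii) shows that separate averages cannot be retained in general.

### C. The optimal cost of a finite delay margin

Let $J^*(\bar\tau)$ be the infimum of $J$ at zero delay, over all local controllers that tolerate $\bar\tau$.

**Theorem 3 (Logarithmic cost).** *Suppose there is exactly one DC subsystem and $\bar V=w^TV$. Then $J^*(\bar\tau)=O(\log\bar\tau)$ as $\bar\tau\to\infty$. If Assumption 2 also holds, then*

$$
J^*(\bar\tau)=\Theta(\log\bar\tau).
$$

The controller that attains this order modifies the half-order filter at very low frequency. It also adds one slow integrator, fed by relayed voltage measurements.

*Remark 2:* Theorem 1 does not cover controllers that measure loads or line flows, learn the delays from time stamps, or adapt their gains. It also uses the independence of the two delays on a link. Theorems 2 and 3 concern load changes and, in Theorem 2, initial deviations. They do not address persistent measurement bias.

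## IV. Case studies

Both examples are analytical.

*A four-bus network.* An AC generator at bus 1 is connected to the AC terminal 2 by a line of linearized susceptance $B$. The DC terminal 3 is connected to bus 4 by a line of conductance $G$. The three sources have equal costs. The areas $\{1\},\{2,3\},\{4\}$ each have share $1/3$, so all three theorems apply, with $\bar V=(2V_3+V_4)/3$.

Consider a transfer of load from bus 1 to bus 4, so that $d_1=-d_4=1$. Equations (13) of the appendix give, as $s\to0$,

$$
\omega_1\sim\frac{\mu(s)}{3G},\qquad \bar V\sim-\frac{s}{3B\mu(s)},\qquad \omega_1\bar V\sim-\frac{s}{9BG}.
$$

Tuning $m$, $a$ or $\alpha$ moves error between frequency and voltage, but leaves the leading term of their product unchanged.

*A DC–AC–DC chain.* Take the topology of the test network in [1], with DC subsystems $\{1,2,3\}$ and $\{7,8,9\}$, AC subsystem $\{4,5,6\}$, and converters $3$–$4$ and $6$–$7$. Place sources of equal cost at the seven buses other than 4 and 6.

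Select the two DC subsystems. The groups $\{1,2\}$, $\{3,\dots,7\}$ and $\{8,9\}$ have shares $2/7$, $3/7$ and $2/7$. By Theorem 1(ii), if both DC averages are included in the error, the low-frequency error gain of every delay-independent local controller stays bounded away from zero. This is so for every choice of weights. Theorem 2 does regulate their common average.

## V. Conclusion

On radial hybrid networks satisfying the triangle condition, local linear control cannot combine delay independence with fast convergence of frequency, voltage and sharing errors. With one DC subsystem and the weights $w$, a half-order washout filter attains the best exponent, and a delay margin $\bar\tau$ has quadratic cost of order $\log\bar\tau$. The controller also applies when the converters form cycles. Whether such cycles permit faster convergence remains open.

## Appendix

We write $|\cdot|$ for the Euclidean norm, $\mathbf e_j$ for a coordinate vector, and $\lesssim$ for an inequality up to a constant factor. Let $\mathbb T$ be the unit circle. Given $\hat q\in\mathbb R^n$, a point $\sigma\in\mathbb T^n$ is a *regular zero* if $\hat q^T\sigma=0$ and the map $\sigma\mapsto\hat q^T\sigma$ has real rank two there.

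**Lemma 1.** *Let $\hat q>0$ and $\mathbf 1^T\hat q=1$, and suppose the indices can be divided into three groups of weight less than $1/2$. Let $u\in\mathbb C^n$ and $u'\in\mathbb R^n$ be nonzero vectors, each with a zero entry. Then some regular zero $\sigma$ satisfies $u^T\bar\sigma\ne0$ and $u'^T\bar\sigma\ne0$.*

*Proof.* The three group weights are the sides of a nondegenerate triangle. Giving each index the direction of its side produces a regular zero with three pairwise nonparallel entries. Nearby zeros form a manifold $\mathcal Z$ of regular zeros with the same property.

Suppose $b$ is real and $b^T\sigma$ vanishes on a nonempty open subset of $\mathcal Z$. Differentiate at a point of this subset. For $t\in\mathbb R^n$, we find that $\sum_j\hat q_j\sigma_jt_j=0$ implies $\sum_jb_j\sigma_jt_j=0$. Hence some real-linear map of $\mathbb C$ sends $\hat q_j\sigma_j$ to $b_j\sigma_j$ for every $j$. This map has three pairwise nonparallel eigenvectors, so it is scalar, and $b$ is a multiple of $\hat q$.

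Now let $b$ be a nonzero vector among $\operatorname{Re}u$ and $\operatorname{Im}u$. Neither $b$ nor $u'$ is a multiple of $\hat q$, so their zero sets in $\mathcal Z$ are closed and nowhere dense. Choose $\sigma$ outside both. The numbers $u^T\sigma$ and $u^T\bar\sigma$ cannot both vanish, since that would give $b^T\sigma=0$. Replace $\sigma$ by $\bar\sigma$ if necessary. ∎

*Proof of Theorem 1:* Let $\mathcal B$ be the set of buses of subsystems 1 and 2. By radiality, exactly one area contains two buses of $\mathcal B$, namely $j_1$ in subsystem 1 and $j_2$ in subsystem 2. Every other area contains exactly one. If subsystem 1 is AC, put $w_1=\mathbf e_{j_1}$.

Fix $s=i\Omega$ with $\Omega\ge2\pi/\bar\tau$. Let $\Phi$ be the $\mathcal B\times\mathcal B$ block of the closed-loop matrix from $d$ to $z$, and set

$$
\epsilon=\|H(s)\|,\qquad\delta=\epsilon+\Omega,\qquad\phi^T=w_1^T\Phi.
$$

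We will prove that

$$
\delta(1+|\phi|)\ge c_0\tag{8}
$$

for some $c_0\in(0,1]$. All constants in this proof depend only on the network and the weights.

*Step 1: phases are delays.* Assign a phase in $\mathbb T$ to each area, and let $\sigma_j$ be the phase of the area containing bus $j$. Write $\Sigma=\operatorname{diag}(\sigma_j)$ and $\Lambda_\sigma=\Sigma^*\Lambda\Sigma$. The matrix $\Lambda_\sigma-\Lambda$ vanishes outside $\mathcal B\times\mathcal B$. We claim that

$$
F(\sigma):=\det\big(I+(\Lambda_\sigma-\Lambda)\Phi\big)\ne0.\tag{9}
$$

Otherwise some $d\ne0$ supported on $\mathcal B$ satisfies $d+(\Lambda_\sigma-\Lambda)\Phi d=0$. Take the closed-loop response to $d$, which is nonzero, and multiply all variables of each site $j$ by $\sigma_j$. The controller equations still hold. The two terminals of a converter have the same phase, so (2) holds with the load term

$$
\Sigma\big(d+(\Lambda_\sigma-\Lambda)\Phi d\big)=0.
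$$

The link from $l$ to $j$ now has gain $\sigma_j\bar\sigma_le^{-i\Omega\tau_{jl}}$. This equals $e^{-i\Omega\tau'}$ for some $\tau'\in[0,2\pi/\Omega)$. We have obtained a nonzero homogeneous solution for admissible delays, which is a contradiction.

*Step 2: structure of $\Phi$ for small $\delta$.* Let $|d|=1$, with $d$ supported on $\mathcal B$. Then $Yz=O(\epsilon+\Omega|V|)$. Summing (2) over all buses and using the bound on the sharing error gives

$$
p^G=-q\mathbf 1^Td+O(\epsilon+\Omega|V|).
$$

Summing over one side of each converter gives $p^X=O(1+\Omega|V|)$, and hence $\Lambda z=O(1+\Omega|V|)$. Since every $\bar V_k$ is $O(\epsilon)$, we obtain $|V|\lesssim1+\Omega|V|$. For small $\delta$, it follows that $V=O(1)$, $Yz=O(\delta)$ and $p^G=-q\mathbf 1^Td+O(\delta)$.

From here on, restrict all vectors and matrices to $\mathcal B$. Let $\mathbf 1_1,\mathbf 1_2$ be the indicator vectors of the two subsystems. Let $\hat q$ carry the share of each area at its bus in $\mathcal B$, using $j_2$ for the area with two buses. Define

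$$
K=[\mathbf 1_1\ \ \mathbf 1_2],\quad U=[\hat q\ \ \ \mathbf e_{j_1}-\mathbf e_{j_2}],\quad W=(K^TU)^{-1}K^T,\quad\Pi=I-UW.
$$

Here $\det K^TU=-1$, and $\Pi$ projects onto the range of $\Lambda$ along the range of $U$.

Summing (2) over each area shows that $\Lambda z-d$ is within $O(\delta)$ of the range of $U$. Applying $\Pi$ gives $\Lambda\Phi=\Pi+O(\delta)$. Let $\Lambda^\#$ be the inverse of $\Lambda$ from its range onto $\{z:w_1^Tz=w_2^Tz=0\}$. Since $w_2^T\Phi=O(\epsilon)$,

$$
\Phi=\Phi_0+O(\delta),\qquad\Phi_0=\Lambda^\#\Pi+\mathbf 1_1\phi^T.
$$

Let $F_0$ be the determinant (9) with $\Phi_0$ in place of $\Phi$. The only term that may be large has rank one, and a determinant is affine in such a term. Therefore, uniformly in $\sigma$,

$$
|F(\sigma)-F_0(\sigma)|\lesssim\delta(1+|\phi|).\tag{10}
$$

*Step 3: factorization of $F_0$.* Since $\Lambda\Phi_0=\Pi$, we have $F_0=\det(\Lambda_\sigma\Phi_0+UW)$. Put $u=w_1-\Lambda\phi$ and

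$$
\mathcal D(\sigma)=\begin{bmatrix}\Lambda_\sigma&U\\u^T&-\phi^TU\\w_2^T&0\end{bmatrix}.
$$

Direct multiplication gives

$$
\mathcal D(\sigma)\begin{bmatrix}\Phi_0&K\\W&0\end{bmatrix}
=\begin{bmatrix}\Lambda_\sigma\Phi_0+UW&\Lambda_\sigma K\\0&I\end{bmatrix}.
$$

At $\sigma=\mathbf 1$ the right side is the identity, so $F_0(\sigma)=\det\mathcal D(\sigma)/\det\mathcal D(\mathbf 1)$.

The Hermitian matrix $\Lambda_\sigma$ has the same eigenvalues as $\Lambda$, and its kernel is spanned by the columns of $\Sigma^*K$. Expand the determinant in an orthonormal eigenbasis. This shows that $\det\mathcal D(\sigma)$ equals a factor independent of $\sigma$ times

$$
\det(K^T\Sigma U)\,\det\big([u\ \ w_2]^T\Sigma^*K\big).
$$

The first determinant is $-\sigma_{j_1}\hat q^T\sigma$, and the second matrix is triangular. Let $u_1$ be the part of $u$ supported on subsystem 1. Then $\mathbf 1^Tu_1=1$, and

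$$
F_0(\sigma)=\sigma_{j_1}\,(\hat q^T\sigma)\,(u_1^T\bar\sigma)\,(w_2^T\bar\sigma).\tag{11}
$$

*Step 4: winding number.* If (8) fails for every $c_0$, there is a sequence of controllers, delays and admissible frequencies with $\delta(1+|\phi|)\to0$. The norms $|u_1|$ are bounded away from zero. Along a subsequence, $u_1/|u_1|\to u_\infty\ne0$. By (10) and (11), uniformly on the torus of area phases,

$$
F(\sigma)/|u_1|\ \to\ \sigma_{j_1}(\hat q^T\sigma)(u_\infty^T\bar\sigma)(w_2^T\bar\sigma).
$$

Regard $\hat q$, $u_\infty$ and $w_2$ as vectors indexed by areas. The first is positive. The other two have zero entries, because each subsystem has at least two buses. Lemma 1 gives a regular zero at which the last two factors do not vanish.

Choose a small two-dimensional disc through this point on which $\hat q^T\sigma$ is a diffeomorphism onto a neighbourhood of zero. The limit function has winding number $\pm1$ on the boundary of the disc. Eventually $F$ has the same winding number, and so vanishes inside the disc. This contradicts (9) and proves (8).

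*Step 5: the bounds.* Let $c=c_0/8$ and $\Omega\le c$. In case (i), $|\phi|\le\|H_\omega\|/\Omega$ and $\|H_\omega\|\le\epsilon$. Then (8) gives $c_0\le\Omega+2\epsilon(1+\|H_\omega\|/\Omega)$, and hence

$$
\epsilon(\Omega+\|H_\omega\|)\ge2c\,\Omega.
$$

This forces $\epsilon\ge\Omega$, and then $\epsilon^2\ge c\,\Omega$, which proves (3). In case (ii), $|\phi|\le\epsilon$, so $\epsilon<c$ would give $\delta(1+|\phi|)<4c<c_0$. ∎

*Proof of Corollary 1:* If $J$ is finite, Plancherel's theorem gives

$$
J=\frac1{2\pi}\int_{-\infty}^\infty\|H(i\Omega)\|_F^2\,\Omega^{-2}\,d\Omega.
$$

The proof of Theorem 1 applies equally at $s=-i\Omega$. Integrating the second bound in (3) gives the first bound in (4).

Next, $\|H(i\Omega)\|\le\Omega I_1$. If $2\pi/\bar\tau\le c$, the first bound in (3) at $\Omega=2\pi/\bar\tau$ gives $\bar\tau\le2\pi I_1(1+I_1)/c$. Otherwise $\bar\tau<2\pi/c$. The remaining statements follow by letting $\bar\tau\to\infty$ and $\Omega\to0$. ∎

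For the remaining proofs we use the slightly more general filter

$$
\mu(s)=s/\nu(s),\qquad\nu(s)=(s+as^{1-\alpha}+\kappa)/m,\qquad0\le\kappa\le1,
$$

which is (5) when $\kappa=0$. Add the balances of the two terminals of each converter, and index all matrices by sites, padding with zeros. With $\tilde Q=\operatorname{diag}(q_j)$, the linearized closed loop becomes

$$
\Big(Ms+D+\frac{L_B}{s}+\frac{Cs+L_G}{\mu}\Big)y-\tilde Q\xi=f,\qquad Z(s)\xi+\tilde Qy=sg.\tag{12}
$$

Here $(Z\xi)_j=T_js\xi_j+\sum_{l\sim j}(\xi_j-e^{-s\tau_{jl}}\xi_l)$. Transfer functions correspond to $f=d$ and $g=0$.

Write $y=\mu v+s\vartheta$, with $v\in\ker L_B$ and $\vartheta\perp\ker L_B$. Then $V_j=v_j+\nu\vartheta_j$ at DC sites. Let $P$ be the orthogonal projection onto $\mathbf 1^\perp$, and put $\zeta^T=\mathbf 1^TZ/s$, which is entire. Divide the sum of the rows of the second equation in (12) by $\mu$. This gives the equivalent system

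$$
\begin{aligned}
(Ms+D)y+L_B\vartheta+(Cs+L_G)(v+\nu\vartheta)-\tilde Q\xi&=f,\\
P(Z\xi+\tilde Qy)&=sPg,\\
q^Tv+\nu(q^T\vartheta+\zeta^T\xi)&=\nu\mathbf 1^Tg.
\end{aligned}\tag{13}
$$

**Lemma 2.** *Let $s\in\mathbb H$ and let the delays lie in $[0,\bar\tau]$.*

*(a) System (12) is nonsingular. If $g=0$, then $(\operatorname{Re}\nu)\,y^*Cy\le|y^*f|$.*

*(b) If $|\mu|+(1+\bar\tau)(|s|+|\nu|)$ is sufficiently small and $|f|+|g|\le1$, then $v,\vartheta,\xi,V=O(1)$, and*

$$
y,\ P\xi=O\big(|\mu|+(1+\bar\tau)|s|\big),\qquad w^TV=O\big((1+\bar\tau)|\nu|\big).
$$

*The threshold and the constants are independent of the delays and of $\kappa$.*

*Proof.* (a) On $\mathbb H$, both $\nu$ and $1/\mu$ have positive real part. Also $\operatorname{Re}\xi^*Z\xi\ge0$, because the graph is undirected and $|\bar\xi_j\xi_le^{-s\tau_{jl}}|\le(|\xi_j|^2+|\xi_l|^2)/2$.

Let $g=0$. Multiply the two equations in (12) by $y^*$ and $\xi^*$, add, and take real parts. The cross terms cancel, leaving

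$$
y^*\big(D+(\operatorname{Re}\nu)C\big)y\le\operatorname{Re}y^*f.
$$

The matrix on the left is positive definite. Thus $f=0$ implies $y=0$, and then $\xi=0$.

(b) We have $\zeta=O(1+\bar\tau)$ and $Z(s)-Z(0)=O((1+\bar\tau)|s|)$, where $Z(0)$ is the communication Laplacian. The matrix of (13) is therefore a small perturbation of that of

$$
L_B\vartheta+L_Gv-\tilde Q\xi=f,\qquad Z(0)\xi=0,\qquad q^Tv=0.\tag{14}
$$

System (14) is nonsingular. Indeed, let $f=0$. Then $\xi$ is constant, and summing the first equation gives $\xi=0$. Multiplying that equation by $v^T$ gives $L_Gv=0$. Since also $L_Bv=0$ and the network is connected, $v$ is constant, hence zero. Finally $\vartheta=0$.

So $v,\vartheta,\xi$ are bounded, which gives the bounds on $V$ and $y$. The second equation in (13) gives the bound on $P\xi$. The vector $v$ is constant on the sites that meet any one AC subsystem, so $w^Tv=q^Tv$. The third equation in (13) now gives

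$$
w^TV=\nu\big((w-q)^T\vartheta-\zeta^T\xi+\mathbf 1^Tg\big),\tag{15}
$$

which is the last bound. ∎

*Proof of Theorem 2:* Take $\kappa=0$. Lemma 2(a) gives delay independence. The sharing error is a linear function of $P\xi$, so Lemma 2(b) gives (i).

*Linearized model.* The linear and nonlinear closed loops are integro-differential delay equations with globally Lipschitz right sides. Their solutions are unique and exponentially bounded. In the linear case, $s$ times the Laplace transform of the solution satisfies (12) with

$$
f=d-A\Gamma_*\eta(0)+s\big(M\omega(0)+CV(0)\big),\qquad g=\operatorname{diag}(T_j)\,\xi(0).
$$

Put $s_1=s^\alpha$ and $s_2=s^{1-\alpha}$. Then

$$
s=s_1s_2,\qquad\mu=\frac{ms_1}{s_1+a},\qquad\nu=\frac{s_2(s_1+a)}m.
$$

Since (14) is nonsingular, the solution of (13) is holomorphic in $(s_1,s_2)$ near the origin. Moreover, $y$ and $P\xi$ are divisible by $s_1$, and $w^TV$ is divisible by $s_2$ by (15). The transform of $\dot\eta$ is $A^T\vartheta$, which is also holomorphic in $(s_1,s_2)$.

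For large $s\in\mathbb H$, the transform of the state $x=(\eta,\omega,V,\xi)$, with the terminal frequencies omitted, has the form

$$
(sI-\mathcal A(s))^{-1}\big(x(0)+B_0d/s\big).
$$

Here $B_0$ is constant and $\mathcal A,\mathcal A',\mathcal A''$ are bounded. The first two derivatives of this transform are therefore $O(|s|^{-2})$. The same holds after multiplication by $\mu$. For intermediate $|s|$, the derivatives are bounded by Lemma 2(a).

We use the following estimate. Suppose the transform $\hat\psi$ of a function $\psi$ is analytic for $\operatorname{Re}s>0$ and satisfies $|\hat\psi'(s)|\lesssim|s|^{b-2}$ there, with $0<b<1$. Inverting $\hat\psi'$ on the line $\operatorname{Re}s=1/t$ gives

$$
t|\psi(t)|\lesssim\int_{\mathbb R}|t^{-1}+i\Omega|^{b-2}\,d\Omega\lesssim t^{1-b}.\tag{16}
$$

Apply (16) with $b=\alpha$ to the signals $y$ and $P\xi$, and with $b=1-\alpha$ to $w^TV$. This proves (7).

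Now let $b=\min(\alpha,1-\alpha)$. Apply (16) to each state variable, after subtracting the value at the origin of $s$ times its transform. This proves convergence, and hence (ii). Applying (16) to $t\dot\eta(t)$ also gives

$$
|\dot\eta(t)|\lesssim(1+t)^{-1-b}\big(|x(0)|+|d|\big).\tag{17}
$$

*Nonlinear model.* A nonlinear solution satisfies the linear equations with load term $d+n(t)$, where

$$
n=-A\big(\Gamma\sin(\eta^*+\eta)-\Gamma\sin\eta^*-\Gamma_*\eta\big),\qquad|\dot n|\lesssim|\eta|\,|\dot\eta|.
$$

It is therefore the linear solution for the constant load term $d+n(0)$, plus the convolution of the linear step response with $\dot n$. Set

$$
\delta_0=|x(0)|+|d|,\qquad R(t)=\sup_{t'\le t}(1+t')^{1+b}|\dot\eta(t')|.
$$

Then $|\eta(t)|\le\delta_0+R(t)/b$. The convolution of $(1+t)^{-1-b}$ with itself is $O((1+t)^{-1-b})$, so (17) gives

$$
R\lesssim\delta_0+(\delta_0+R)R.
$$

The function $R$ is continuous, and $R(0)\lesssim\delta_0$. For sufficiently small $\delta_0$, it follows that $R\lesssim\delta_0$ for all time. Thus $\dot n=O((1+t)^{-1-b})$. Convolution with such a function preserves convergence, and preserves decay of order $t^{-b'}$ for every $0<b'<1$. This proves (iii). ∎

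*Proof of Theorem 3:* The lower bound is (4). For the upper bound let $\bar\tau\ge2$, and choose

$$
\alpha=\tfrac12,\qquad\rho=c_1\bar\tau^{-2},\qquad k=c_1\rho^2,\qquad\kappa=\sqrt k.
$$

The constant $c_1>0$ will be taken small, independently of $\bar\tau$.

At one DC bus $o$, apply the filter to $V_o-r$ in place of $V_o$, where

$$
\dot r=-\frac k{w_o}\sum_jw_jV_j(t-\tau_j).
$$

The voltages are relayed to $o$ along fixed communication paths, so $\tau_j=O(\bar\tau)$. This is a local controller.

Let $\Phi_V$ map $f$ to $V$ in (12), with $g=0$. The new loop satisfies (12) with $V-r\mathbf e_o$ in place of $V$, and with $f=d-(Cs+L_G)\mathbf e_or$. By Lemma 2(a), it is nonsingular at $s\in\mathbb H$ exactly when $s+k\gamma(s)\ne0$, where

$$
\gamma(s)=\frac1{w_o}\sum_jw_je^{-s\tau_j}\big[\mathbf e_o-\Phi_V(Cs+L_G)\mathbf e_o\big]_j.
$$

The three terms of $m\nu=s+a\sqrt s+\kappa$ lie in one closed quadrant. For $|s|\le1$, both $|\nu|$ and $\operatorname{Re}\nu$ are therefore comparable to $(|s|+k)^{1/2}$. For $|s|\ge1$, we have $|\nu|\lesssim|s|$ and $\operatorname{Re}\nu\gtrsim|s|^{1/2}$. Also $|\mu|\le m$ throughout $\mathbb H$.

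*Delay margin.* If $|s|\le\rho$, then $|\mu|+(1+\bar\tau)(|s|+|\nu|)\lesssim\sqrt{c_1}$. Lemma 2(b) gives $\gamma=1+O(\sqrt{c_1})$, so $\operatorname{Re}(s+k\gamma)>0$ for small $c_1$.

For $f$ supported on DC sites, Lemma 2(a) gives

$$
|\Phi_Vf|\lesssim\frac{|\nu|}{|s|\operatorname{Re}\nu}\,|f|.
$$

Hence $|\gamma|\lesssim|s|^{-1}$ for $|s|\le1$, and $|\gamma|\lesssim|s|^{1/2}$ for $|s|\ge1$. If $|s|\ge\rho$, it follows that $|k\gamma/s|\lesssim k\rho^{-2}=c_1$, and so $|s+k\gamma|\ge|s|/2$ for small $c_1$. These estimates are uniform in the delays. The controller therefore tolerates $\bar\tau$.

*Cost at zero delay.* In this case

$$
w^TV=\frac s{s+k\gamma}\,w^T\Phi_Vd,\qquad r=-\frac k{w_o(s+k\gamma)}\,w^T\Phi_Vd.
$$

Lemma 2(b), now with zero delays, applies on a half-disc $|s|\le s_0$ that is independent of $\bar\tau$. Decreasing $s_0$ and $c_1$ if necessary, we have $\rho\le s_0$ and $|\gamma-1|\le1/2$ on this half-disc. Thus $|s+k\gamma|\gtrsim|s|+k$ there, and $r$ and $f$ are bounded for $|d|\le1$. Lemma 2(b) and the formula for $w^TV$ give

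$$
\|H(s)\|\lesssim\frac{|s|}{(|s|+k)^{1/2}},\qquad|s|\le s_0.
$$

For $|s|\ge s_0$, the transfer functions of (12) are bounded uniformly in $\kappa\in[0,1]$. This follows from continuity and Lemma 2(a) on compact sets, and from the resolvent form used above for large $|s|$. Since $|s+k\gamma|\ge|s|/2$, we get $r=O(1/|s|)$, so $f$ and $H$ are bounded as well.

Consequently $H(s)/s$ belongs to the Hardy space $H^2$ of the right half-plane, and

$$
J\lesssim\int_0^{s_0}\frac{d\Omega}{\Omega+k}+\int_{s_0}^\infty\frac{d\Omega}{\Omega^2}\lesssim\log\frac1k\lesssim\log\bar\tau.\qquad∎
$$

## References

[1] J. D. Watson and I. Lestas, "Frequency and voltage regulation in hybrid AC/DC networks," arXiv:1812.10189.

[2] T. Jouini, C. Arghir and F. Dörfler, "Grid-friendly matching of synchronous machines by tapping into the DC storage," *IFAC NecSys*, 2016.

[3] J. W. Simpson-Porco, F. Dörfler and F. Bullo, "Synchronization and power sharing for droop-controlled inverters in islanded microgrids," *Automatica*, 2013.

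[4] I. Subotić and D. Groß, "Power-balancing dual-port grid-forming power converter control for renewable integration and hybrid AC/DC power systems," arXiv:2106.10396.

[5] S. Trip, M. Cucuzzella, X. Cheng and J. Scherpen, "Distributed averaging control for voltage regulation and current sharing in DC microgrids," *IEEE Control Systems Letters*, 2019.

[6] E. Espina, R. Cárdenas-Dobson, J. W. Simpson-Porco, D. Sáez and M. Kazerani, "A consensus-based secondary control strategy for hybrid AC/DC microgrids with experimental validation," *IEEE Trans. Power Electronics*, 2021.

[7] M. Martinez-Gomez, M. E. Orchard and S. Bozhko, "Dynamic average consensus with anti-windup applied to interlinking converters in AC/DC microgrids under economic dispatch and delays," *IEEE Trans. Smart Grid*, 2023.

[8] J. Schiffer, F. Dörfler and E. Fridman, "Robustness of distributed averaging control in power systems: Time delays & dynamic communication topology," arXiv:1607.07743.

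[9] M. Li, J. Watson and I. Lestas, "Distributed optimal secondary frequency control in power networks with delay independent stability," arXiv:2208.09687.

[10] R. H. Middleton and D. E. Miller, "On the achievable delay margin using LTI control for unstable plants," *IEEE Trans. Automatic Control*, 2007.

[11] E. Tegling and H. Sandberg, "Noise-induced limitations to the scalability of distributed integral control," arXiv:1802.03187.

[12] X. Chen, K. Terhorst-Kluge, L. Dörschel and H. Vallery, "Distributed economic dispatch in lossy DC microgrids: A determinant identity and price feedback across weakly communicating areas," arXiv:2612.42762.

[13] J. K. Hale, E. F. Infante and F.-S. P. Tsen, "Stability in linear delay equations," *J. Mathematical Analysis and Applications*, 1985.

[14] N. Chopra and M. W. Spong, "Passivity-based control of multi-agent systems," in *Advances in Robot Control*, Springer, 2006.

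[15] Y. Han, H. Li, L. Xu, X. Zhao and J. M. Guerrero, "Analysis of washout filter-based power sharing strategy: An equivalent secondary controller for islanded microgrid without LBC lines," *IEEE Trans. Smart Grid*, 2018.

[16] R. N. Pillai, "On Mittag-Leffler functions and related distributions," *Annals of the Institute of Statistical Mathematics*, 1990.
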